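# Learning Minimal Schemas for Unordered XML from Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Ciucanu and Staworko studied how to learn a minimal *disjunctive multiplicity schema* (DMS) from unordered XML documents. We ask how many times the documents must be read when they do not fit in memory. For ordered single occurrence DTDs, one pass and memory polynomial in the alphabet size $n$ suffice. For DMS, the answer depends on *iterated disjunctions* such as $(a\mid b)^+$. Without them, one pass again suffices. With them, sound and complete learning in polynomial memory takes exactly two passes, but returning a minimal schema with $s\ge n$ bits of memory takes $\Omega(\sqrt{n/\log s})$ passes. This bound holds for all randomized algorithms, whatever their running time, and it is tight when each rule has a bounded number of iterated disjunctions. We obtain it by proving the same bound for finding any maximal independent set of a streamed hypergraph. When the number of iterated disjunctions is unbounded, learners that only validate candidate rules need nearly $n$ passes.

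## 1. Introduction

In data-centric XML, a record is a collection of fields whose order carries no meaning. Take three documents describing customers:

- *customer*(*name*, *phone*, *phone*),
- *customer*(*email*, *name*, *email*),
- *customer*(*phone*, *email*, *name*).

They suggest that a customer has one name and at least one means of contact. A disjunctive multiplicity schema [5] expresses this by the rule
$$\mathit{customer}\to \mathit{name}\parallel(\mathit{phone}\mid \mathit{email})^+.$$
We call its second factor an *iterated disjunction*. The expression $\mathit{name}\parallel \mathit{phone}^*\parallel \mathit{email}^*$ also fits the documents. It is not *minimal*, because it admits a customer who cannot be contacted.

Ciucanu and Staworko [6] ask for learners that are sound and complete and that return minimal schemas. Their algorithm has the whole sample at hand. It consults the sample to find conflicting labels, and consults it again to decide which groups of labels are required. However, a collection of documents can be far larger than the available memory, while its schema remains small. We therefore ask: *how many passes over the documents does it take to learn a minimal schema?*

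Let $\mathit{DMS}_k$ be the class of schemas with at most $k$ iterated disjunctions per rule. Our main result is that, for every $k\ge1$, a learner that returns minimal schemas in $p$ passes with $s\ge n$ bits needs $s=2^{\Omega(n/p^2)}$. This trade-off is optimal for fixed $k$. The cost comes entirely from minimality, since two passes suffice without it. Table 1 gives the results for polynomial memory.

| Class | Sound and complete | Also minimal |
|---|---|---|
| $\mathit{DMS}_0$ | 1 (Th. 4.2) | 1 (Th. 5.3) |
| $\mathit{DMS}_k$, fixed $k\ge1$ | 2 (Th. 4.2) | $\Theta(\sqrt{n/\log n})$ (Th. 5.3, 6.6) |
| $\mathit{DMS}$ | 2 (Th. 4.2) | $\Omega(\sqrt{n/\log n})$ and $O(n)$ (Th. 5.3, 6.6) |

**Table 1.** Number of passes with memory polynomial in $n$.

The gap in the last entry remains open for general learners. We close it, up to logarithmic factors, for learners that only validate candidate rules (Theorem 7.1).

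Our upper bounds require extending Algorithm 1 of [6]. As stated there, it declares a set of labels required only if the set is a singleton or its labels are pairwise conflicting. Hence it never returns an iterated disjunction, and on the documents above it returns the non-minimal expression. Its guarantees do hold for $\mathit{DMS}_0$.

**Related work.** The learners for ordered single occurrence expressions of Bex et al. [4] and of Freydenberger and Kötzing [7] start from an automaton that records consecutive symbols. This automaton is built in one pass with $O(n^2)$ bits, and the algorithms of [7] turn it into an inclusion-minimal expression. Our results show that DMS admit no such summary. Peng and Chen [10] prove NP-hardness of a minimization problem for expressions with interleaving. Our problem is solvable in polynomial time, and the obstacle is memory.

The combinatorial core of the problem is to find a minimal transversal of a hypergraph, or equivalently a maximal independent set. Karp, Upfal, and Wigderson [8] solve it with $O(\sqrt n)$ rounds of oracle queries, and Section 5 uses their procedure. They also prove oracle lower bounds by hiding successive layers of an instance. Such bounds do not apply to a streaming algorithm, which sees the hyperedges themselves.

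For streamed graphs, Assadi et al. [2] prove that $\Omega(\log\log n)$ passes are needed with near-linear memory. Assadi, Chen, and Khanna [1] prove a polynomial bound when the lexicographically first solution is prescribed. Both graph problems are solved in one pass with $O(n^2)$ bits. We know of no earlier polynomial pass bound that allows both an arbitrary maximal independent set and arbitrary polynomial memory. Our proof uses random monotone formulas in the style of Talagrand [11], round elimination [9], and an information argument of the kind used for multiparty disjointness [3].

**Organization.** Sections 2 and 3 give the definitions. Sections 4 and 5 present the learners. Section 6 proves the main lower bound, Section 7 treats unboundedly many iterated disjunctions, and Section 8 concludes.

## 2. Preliminaries

We fix an ordered alphabet $\Sigma$ of size $n\ge2$. Logarithms are binary.

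**Unordered words.** An unordered word is a multiset over $\Sigma$, and its *support* is the set of symbols occurring in it. The empty word is $\varepsilon$. A set $X\subseteq\Sigma$ is a *transversal* of a set of words if it meets the support of each of them. It is *minimal* if no proper subset is a transversal.

**Multiplicity schemas.** A *disjunctive multiplicity expression* is an unordered concatenation ($\parallel$) of factors $(a_1^{M_1}\mid\dots\mid a_j^{M_j})^M$ in which no symbol is used twice. The multiplicities belong to $\{0,1,?,+,*\}$. The language $L(E)$ is defined as for regular expressions, with multiset union in place of concatenation.

A DMS $S$ consists of a root label and an expression $R_S(a)$ for every label $a$. An unordered tree belongs to $L(S)$ if it has this root label and the children of every $a$-node form a word of $L(R_S(a))$.

**Alternative definition with blocks.** We use a variant of the normal form of [5]. An expression specifies a set of *allowed* symbols, partitioned into *blocks*, as follows:

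- Each block is *exclusive* or *iterated*. Iterated blocks have at least two symbols.
- Some blocks are *required*, including all the iterated ones.
- Some symbols of exclusive blocks are *bounded*.

A word is *admissible* if it uses only allowed symbols, at most one distinct symbol of each exclusive block, and each bounded symbol at most once. The language consists of the admissible words that meet every required block.

To obtain this form, first discard the symbols and factors of multiplicity $0$, remembering that they contribute $\varepsilon$. A factor with $M\in\{1,?\}$ is an exclusive block. A factor with $M={+}$ that rejects $\varepsilon$ is an iterated block or a single $a^+$. Every other factor is equivalent to $a_1^*\parallel\dots\parallel a_j^*$. Conversely, every description by blocks can be written as an expression.

A *completion* $\hat u$ of an admissible word $u$ adds one symbol from each required block that $u$ misses. Completions belong to $L(E)$, which gives three facts.

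- **(F1)** A symbol occurs in a word of $L(E)$ iff it is allowed. It is repeated in such a word iff it is also unbounded.
- **(F2)** Two distinct allowed symbols occur together in a word of $L(E)$ iff they are not in the same exclusive block.
- **(F3)** A set is a transversal of $L(E)$ iff it contains a required block.

For (F3), if the set contains no required block, complete $\varepsilon$ with symbols outside it.

For $0\le k\le\infty$, let $\mathit{DME}_k$ be the class of expressions with at most $k$ iterated blocks, and $\mathit{DMS}_k$ the corresponding class of schemas. The case $k=\infty$ gives the full classes.

If $\Gamma\subseteq\Sigma$ meets all required blocks of $E$, the *restriction* of $E$ to $\Gamma$ deletes the other symbols from the blocks. It defines the words of $L(E)$ over $\Gamma$ and has no more iterated blocks than $E$.

## 3. Learning framework

We add a memory bound to the framework of [6]. A *sample* $D$ is a finite nonempty set of positive examples. An expression or schema $c$ is *consistent* with $D$ if $D\subseteq L(c)$. A learner for a class is:

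1. **sound** if it returns a consistent member of the class whenever one exists, and *null* otherwise;
2. **complete** if every member $c$ with nonempty language has a *characteristic sample* $\mathit{CS}_c\subseteq L(c)$ of polynomial cardinality such that the output is equivalent to $c$ whenever $\mathit{CS}_c\subseteq D\subseteq L(c)$;
3. **minimal** if it is sound and no consistent member of the class has a language strictly contained in that of its output.

The sample is presented in an arbitrary order, which is the same in every pass. A learner has *memory* $s$ if it retains at most $s$ bits after each example. Work on the current example is not charged. For our algorithms, this work needs only $O(n)$ additional bits per open node of the current tree.

Our learners satisfy their guarantees for every order and every outcome of their random choices. Only the number of passes is random. The lower bounds of Sections 6 and 7 allow failure with probability $1/2$, unlimited computation, and free access to the pass number and to a random string.

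## 4. Learning DMS in two passes

In this section we show that sound and complete learning takes two passes. We begin with expressions. The *conflict graph* of a set of words has the symbols occurring in them as vertices, and joins two distinct symbols if no word contains both. We write $\chi_w$ and $\chi_X$ for the characteristic vectors of the support of $w$ and of a set $X$.

**Algorithm 1.** Learning an expression of $\mathit{DME}_k$.

1. In a first pass, compute:
   - the conflict graph $G$ of $D$ and the symbols repeated in some word;
   - a basis over $\mathrm{GF}(2)$ of the span of the vectors $(\chi_w,1)$, for $w\in D$;
   - the conflict graph $H$ of the words of minimum support size.
2. Greedily partition $G$ into cliques, called *classes*, so that the union of two classes is never a clique.
3. Let $E_0$ have the classes as exclusive blocks. A class is required iff it is a transversal of $D$. A symbol is bounded iff it is never repeated.
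4. Let $U$ be the set of symbols $a$ that form a factor $a^*$ of $E_0$. The *candidates* are the connected components of $H$ contained in $U$, truncated to the first $k$.
5. In a second pass, keep the candidates $X_1,\dots,X_j$ that are minimal transversals of $D$.
6. Return $E_0[X_1,\dots,X_j]$, obtained from $E_0$ by turning each $X_i$ into an iterated block.

Steps 2 and 3 are those of [6]. The basis lets us perform step 3 without another pass. Indeed, a class $X$ shares at most one symbol with each word, so it is a transversal iff $(\chi_X,1)$ is orthogonal to the basis.

The graph $H$ is restarted whenever a smaller support appears. Step 5 tests each candidate $X$ and all sets $X\setminus\{a\}$, and is unnecessary when $k=0$. Thus the algorithm runs in polynomial time with $O(n^2)$ bits. No singleton of $U$ is a transversal, so the blocks in step 6 have at least two symbols. The output is consistent by construction.

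For example, take $D=\{abb,acc,abc\}$. We obtain $E_0=a\parallel b^*\parallel c^*$, and the components of $H$ are $\{a\}$ and $\{b,c\}$. The output is $a\parallel(b\mid c)^+$.

Next, we prove completeness. Given $E\in\mathit{DME}_k$, let $\mathit{CS}_E$ contain one completion of every admissible word of length at most two. This is essentially the sample used in [6]. Suppose that $\mathit{CS}_E\subseteq D\subseteq L(E)$.

The allowed and bounded symbols are inferred correctly. The graph $G$ is a disjoint union of cliques, so the classes are the exclusive blocks of $E$ and the single symbols of its iterated blocks. The word $\hat\varepsilon$ misses every block that is not required. If $a$ lies in an iterated block $X$, then $\hat a$ misses $X\setminus\{a\}$. Hence step 3 marks exactly the required exclusive blocks, and each iterated block is a minimal transversal contained in $U$.

The words of minimum support size use exactly one symbol from each required block, and no other symbol. They include $\hat a$ for every $a$ in a required block, and $\widehat{ab}$ for all $a,b$ in different required blocks. The components of $H$ are therefore the required blocks, and the candidates are the iterated ones. The algorithm returns $E$.

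The second pass cannot be avoided.

**Lemma 4.1.** *For $k\ge1$ and $n\ge4$, a sound and complete one-pass learner for $\mathit{DME}_k$ needs $\binom{n}{\lfloor n/2\rfloor}$ bits.*

*Proof.* Fix the random choices, if any. For each set $X$ of size $\lfloor n/2\rfloor$, let $E_X$ have the iterated block $X$ and a factor $a^*$ for every other symbol. Let $w_X$ have support $\Sigma\setminus X$, with multiplicities large enough that it lies in none of the samples $\mathit{CS}_{E_Y}$. Then $w_X\in L(E_Y)$ iff $X\ne Y$.

Suppose that two different sets of such words lead to the same memory state, and that only the first contains $w_X$. Append $\mathit{CS}_{E_X}$ to both. By completeness, the output on the second stream is equivalent to $E_X$. The output on the first is the same, contradicting soundness. ∎

For schemas, we return *null* if the root labels differ. Otherwise we run one copy of Algorithm 1 for each label $a$, on the set $D_a$ of children words of the $a$-nodes. Labels that do not occur receive the rule $\varepsilon$.

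To build a characteristic sample for $S$, restrict its rules to the labels that can root a finite valid subtree. For each label $a$ occurring in $L(S)$ and each $w\in\mathit{CS}_{R_S(a)}$, take a tree of $L(S)$ with an $a$-node, and replace that node's children by valid subtrees whose roots form $w$. This gives $O(n^3)$ trees that force every relevant rule. Lemma 4.1 carries over by placing each word under a fresh root label. We have proved:

**Theorem 4.2.** *Every class $\mathit{DMS}_k$ has a deterministic, polynomial-time, sound and complete learner with two passes and memory $O(n^3)$. One pass suffices for $k=0$. For $k\ge1$, one pass requires memory $\Omega(2^n/\sqrt n)$.*

## 5. Learning minimal DMS

We now make the learner minimal by adding iterated blocks until no more can be added.

**Lemma 5.1.** *Let $X_1,\dots,X_j\subseteq U$ be disjoint minimal transversals of $D$, with $j\le k$. If $j=k$, or if $U\setminus\bigcup_iX_i$ is not a transversal, then $E=E_0[X_1,\dots,X_j]$ is minimal in $\mathit{DME}_k$.*

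*Proof.* Let $E'\in\mathit{DME}_k$ satisfy $D\subseteq L(E')\subseteq L(E)$. By (F1), both expressions have the same allowed and bounded symbols. By (F2), every class of size at least two lies in an exclusive block of $E'$. Thus every block of $E'$ is a union of classes. An exclusive block of $E'$ is a clique of $G$, so it is a single class. An iterated block of $E'$ consists of unbounded singleton classes.

By (F3), every required block $Y$ of $E$ contains a required block $Y'$ of $E'$. If $Y$ is a class, then $Y'=Y$ because $Y'$ is a union of classes. If $Y=X_i$, then $Y'=Y$ because $Y'$ is a transversal of $D$.

Suppose that $E'$ has a further required block. This block is a transversal of $D$, disjoint from all required blocks of $E$. It cannot be a class, since such a class would be required in $E$. So it is iterated and lies in $U\setminus\bigcup_iX_i$. This last set is then a transversal, and $E'$ has more than $j$ iterated blocks. Both alternatives of the hypothesis are contradicted.

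Hence the two expressions impose the same constraints, and $L(E')=L(E)$. ∎

To shrink a transversal $X$ to a minimal one, we run the procedure of [8] on many orderings at once. A set $P\subseteq X$ is *removable* if $X\setminus P$ is a transversal. A symbol $a\in X$ is *critical* if $\{a\}$ is not removable. Critical symbols stay critical as $X$ shrinks.

We maintain the set $A\subseteq X$ of symbols not yet known to be critical, starting from $A=X$. For removable $P\subseteq A$, let $\mathrm{crit}(P)$ be the set of symbols of $A\setminus P$ that are critical in $X\setminus P$. The *gain* of $P$ is $|P|+|\mathrm{crit}(P)|$. It cannot decrease when $P$ grows and remains removable.

**Algorithm 2.** Shrinking a transversal, with integer parameter $\lambda\ge1$. Repeat while $A\neq\emptyset$:

1. If $|A|\le4\lambda$, test all subsets of $A$ in one pass, remove a largest removable one from $X$, and stop.
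2. Otherwise draw $n16^\lambda$ random orderings of $A$. In one pass, test the removability of $P$ and $P\cup\{a\}$, for all their prefixes $P$ and all $a\in A$.
3. Among the longest removable prefixes of these orderings, take one, $P$, of largest gain. Delete $P$ from $X$ and $P\cup\mathrm{crit}(P)$ from $A$.

**Lemma 5.2.** *Algorithm 2 returns a minimal transversal $X'$, using memory $O(n^316^\lambda)$ and at most $|X'|+1$ passes. Except with probability $(n+1)e^{-n}$, it uses at most $2\sqrt{n/\lambda}+1$ passes.*

*Proof.* Every symbol of the output is critical, and each ordering needs $O(n^2)$ bits. Every pass except the last finds a new critical symbol, namely the one following $P$ in its ordering. This proves the first sentence.

Let $z=|A|>4\lambda$ and $x=\sqrt{\lambda z}$, so that $1\le x\le z/2$. Reveal an ordering one symbol at a time. While the current prefix $P$ is removable and has gain below $x$, the next symbol destroys removability with probability
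$$\frac{|\mathrm{crit}(P)|}{z-|P|}\le\frac{x-|P|}{z-|P|}\le\frac xz .$$
At most $\lceil x\rceil\le2x$ successful steps bring the gain to $x$. An ordering therefore attains gain $x$ with probability at least $(1-x/z)^{2x}\ge4^{-2x^2/z}=16^{-\lambda}$.

All orderings of a pass fail with probability at most $e^{-n}$. Otherwise, $\sqrt{|A|}$ decreases by at least $\sqrt\lambda/2$. A union bound over the passes completes the proof. ∎

The minimal learner first runs Algorithm 1. While it has fewer than $k$ iterated blocks and the unused part of $U$ is a transversal, it shrinks that part with Algorithm 2 and adds the result as a block. The output is minimal by Lemma 5.1. Completeness is preserved, because on extensions of $\mathit{CS}_E$ the word $\hat\varepsilon$ misses the unused part of $U$. Since the blocks are disjoint, the total number of passes is always $O(n)$.

Next, we check that running this learner for every label gives a minimal schema $S$. Let $S'\in\mathit{DMS}_k$ satisfy $D\subseteq L(S')\subseteq L(S)$, and let $a$ occur in $D$. Restrict $R_{S'}(a)$ to the symbols of $D_a$, obtaining an expression $E'$ consistent with $D_a$.

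For $w\in L(E')$, take a sample tree with an $a$-node and replace that node's children by subtrees of sample trees whose roots form $w$. The result satisfies $S'$, hence $S$. Thus $L(E')\subseteq L(R_S(a))$, and equality follows from the minimality of $R_S(a)$. Consequently $L(R_S(a))\subseteq L(R_{S'}(a))$. The trees of $L(S)$ use only labels occurring in $D$, so $L(S)\subseteq L(S')$.

The $n$ copies share their passes and use $O(n^416^\lambda)$ bits. Taking $\lambda=\lceil(\log s)/20\rceil$, we obtain:

**Theorem 5.3.** *Let $n^5\le s\le2^n$. Every class $\mathit{DMS}_k$ has a complete and minimal learner with memory $O(s)$ and running time polynomial in $s$ and the sample size. It makes one pass if $k=0$, an expected $O(k\sqrt{n/\log s})$ passes if $1\le k<\infty$, and $O(n)$ passes in all cases.*

## 6. Impact of minimality

The main result of this section is that Theorem 5.3 is optimal for every fixed $k\ge1$. We first show that a minimal learner must find a minimal transversal. Call a sample *full* if it omits $\varepsilon$ and contains a word in which every symbol is repeated.

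**Lemma 6.1.** *Let $k\ge1$, and let $E$ be minimal in $\mathit{DME}_k$ for a full sample. Then $E$ has a required block, and all its required blocks are minimal transversals. If $k=\infty$, the symbols outside these blocks do not form a transversal.*

*Proof.* All symbols are allowed and unbounded, and all exclusive blocks are singletons. So the required blocks are the only constraints of $E$. If there are none, we can make $\Sigma$ a required block. If one of them properly contains a transversal, we can replace it by that transversal and give the released symbols multiplicity $*$. If $k=\infty$ and the remaining symbols form a transversal, we can make them a new required block. Each change preserves consistency, stays in the class, and strictly shrinks the language by (F3). ∎

The hard sample will have as transversals the sets satisfying $t$ random monotone formulas $F_1,\dots,F_t$. We want each pass to reveal only one more formula, so we divide the stream among players and hide the later formulas among decoys. The difficulty is that every word in the stream is a real constraint: a decoy must not contribute words of its own. We therefore let a player reject a set only when *all* of its alternatives reject it. A single player then rejects too little, but $n$ players with independent decoys restore exactly the intended constraint.

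**Hiding a shared input.** Let $V$ be a random variable with finite range, and let $V_1,\dots,V_K$ be functions of $V$, with laws $\mu_1,\dots,\mu_K$. Player $\alpha$ holds an $N$-tuple $x_\alpha$. We compare two experiments.

- In the *null experiment*, all entries are independent, with $x_{\alpha,j}\sim\mu_\alpha$.
- In the *planted experiment*, we additionally draw $V$ and a uniform $J\in\{1,\dots,N\}$, independently, and overwrite each $x_{\alpha,J}$ with $V_\alpha$. The other entries are the *decoys*.

The players run a deterministic protocol that writes $c$ bits on a shared blackboard. Let $\Pi_0$ and $\Pi$ be its transcripts in the two experiments, with $\Pi_0$ independent of $(J,V)$. As in any such protocol, the inputs that produce a transcript $\tau$ form a product set $\prod_\alpha\mathcal R_\alpha(\tau)$.

**Lemma 6.2.** *The total variation distance between $(J,V,\Pi)$ and $(J,V,\Pi_0)$ is at most $K\sqrt{c/N}$.*

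*Proof.* Write $\Pr_0$ for null probabilities. Every transcript possible in the planted experiment is possible in the null one. For such a transcript $\tau$, an index $j$, and a possible value $v$ of $V$, put
$$\rho_\alpha=\frac{\Pr_0[x_{\alpha,j}=v_\alpha\mid x_\alpha\in\mathcal R_\alpha(\tau)]}{\mu_\alpha(v_\alpha)}.$$
Given $J$ and $V$, the planted tuples are independent. Bayes' rule gives
$$\Pr[\Pi=\tau\mid J=j,V=v]=\Pr[\Pi_0=\tau]\prod_\alpha\rho_\alpha .$$
Taking expectations over $(J,V,\Pi_0)$, the distance is therefore
$$\mathbb E\Big(1-\prod_\alpha\rho_\alpha\Big)_+\le\sum_\alpha\mathbb E(1-\rho_\alpha)_+ .$$
For fixed $\tau$ and $j$, the mean of $(1-\rho_\alpha)_+$ depends only on the law $\mu_\alpha$ of $V_\alpha$. It equals the distance between $\mu_\alpha$ and the null law of $x_{\alpha,j}$ given $\Pi_0=\tau$. By the inequalities of Pinsker and Jensen,
$$\mathbb E(1-\rho_\alpha)_+\le\Big(\frac1N\sum_jI(x_{\alpha,j};\Pi_0)\Big)^{1/2},$$
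where $I$ is mutual information in the null experiment. The null entries are independent, so the sum is at most $I(x_\alpha;\Pi_0)\le c$. ∎

**The hard sample.** Let $s\ge n$ and $t\ge1$ be integers with $48t^2\log s\le n$. Put
$$N=64n^8s,\qquad Q=10nN,\qquad h=\lceil t\log Q\rceil+3 .$$
Since $Q\le s^{20}$, we have $th\le24t^2\log s\le n/2$.

A *term* is the set of symbols obtained by $h$ independent uniform draws from $\Sigma$. A fixed set $X$ contains it with probability $\pi(X)=(|X|/n)^h$. A *formula of level $i$* is a list of $Q^i$ independent terms, and $X$ *satisfies* the formula if it contains one of them. Thus $X$ satisfies it with probability at most $Q^i\pi(X)$, and fails it with probability at most $e^{-Q^i\pi(X)}$.

There are $n$ players at each level $1,\dots,t$. For $i=t,\dots,1$ we define a game $\mathcal G_i$ for the players of levels at least $i$:

1. Draw a formula $F_i$ of level $i$ and give it to every player of level $i$.
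2. If $i<t$, independently draw an instance of $\mathcal G_{i+1}$, in which player $\alpha$ has input $Z_\alpha$. Let $V$ consist of $F_i$ and this whole instance, and let $V_\alpha=(F_i,Z_\alpha)$. The players of levels above $i$ receive their tuples from the planted experiment.

A set $X$ *passes* a formula if it satisfies it. It passes a tuple if, for some entry $(F,Z)$, it satisfies $F$ and passes $Z$. Supersets of passing sets also pass. The set $\Sigma$ passes every input, and $\emptyset$ passes none.

Number the players from $1$ to $tn$ and draw an instance of $\mathcal G_1$. For each $X$ that does not pass its input, player $\alpha$ contributes the word with $\alpha+1$ copies of every symbol of $\Sigma\setminus X$. These words are distinct and form a full sample $D$. By closure under supersets, a set is a transversal of $D$ iff it passes all the inputs.

**Lemma 6.3.** *With probability at least $7/8$, the transversals of $D$ are exactly the sets satisfying all of $F_1,\dots,F_t$. In that case every minimal transversal satisfies $F_t$ and has at most $n/2$ symbols.*

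*Proof.* A set satisfying all the $F_i$ passes every input through the planted entries. For the converse, fix a set $X$ and a level $\ell$. We show that, with probability at most $4^{-n}$, the set $X$ fails $F_\ell$ and yet passes the inputs of all players of level $\ell$.

If $Q^\ell\pi(X)\ge2n$, then $X$ fails $F_\ell$ with probability at most $e^{-2n}\le4^{-n}$.

Otherwise, $X$ satisfies a random formula of any level below $\ell$ with probability at most $2n/Q=1/(5N)$. Take a player of level $\ell$, and let $u_i$ be the probability that $X$ passes its input in $\mathcal G_i$. A union bound over the $N$ entries gives $u_i\le u_{i+1}/5$ for $i<\ell$. Hence $u_i\le5^{-(\ell-i)}$, and the same bound holds for passing one of the decoys added in $\mathcal G_i$.

If $X$ fails $F_\ell$ but passes this player's input, it passes a decoy added in one of $\mathcal G_1,\dots,\mathcal G_{\ell-1}$. The latter event has probability at most $\sum_{d\ge1}5^{-d}=1/4$. The $n$ players of level $\ell$ have independent decoys, which gives the bound $4^{-n}$.

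Summing over $X$ and $\ell$ bounds the failure probability by $t2^{-n}\le1/8$. Finally, a minimal set satisfying all the formulas is a union of $t$ terms, so its size is at most $th\le n/2$. ∎

A *protocol for $\mathcal G_i$* has $t-i$ rounds. In each round every player writes $s$ bits, in a fixed order of decreasing level. Public and private coins are allowed. The output is a set determined by the blackboard and the public coins. The protocol *wins* if this set satisfies $F_t$ and has at most $n/2$ symbols.

**Lemma 6.4.** *Every protocol for $\mathcal G_1$ wins with probability at most $1/4$.*

*Proof.* Let $\omega_i$ be the best winning probability in $\mathcal G_i$. A protocol for $\mathcal G_t$ has no rounds, so its output is independent of $F_t$. Hence $\omega_t\le Q^t2^{-h}\le1/8$.

Let $i<t$, and take an optimal protocol for $\mathcal G_i$. By fixing its coins, we may assume it is deterministic. Let $\Pi$ be what the players of levels above $i$ write in the first round. They speak before the players of level $i$, so Lemma 6.2 applies, with $K\le n^2$ and $c=Ks$. The resulting distance is at most $\sqrt{n^6s/N}=1/(8n)$.

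We construct a protocol for $\mathcal G_{i+1}$, with inputs $Z_\alpha$:

1. Using public coins, the players independently draw $F_i$, $J$, and a null transcript $\Pi_0$.
2. Player $\alpha$ privately draws $x_\alpha$ from $\mu_\alpha^N$, conditioned on $x_{\alpha,J}=(F_i,Z_\alpha)$ and $x_\alpha\in\mathcal R_\alpha(\Pi_0)$. If this condition is impossible, it takes any tuple.
3. The players treat $\Pi_0$ as already written and continue the original protocol. The messages of level $i$ depend only on $F_i$ and the blackboard, so everyone can compute them.

The first round now requires no communication, which leaves $t-i-1$ rounds.

In the real game, given $J$, $V$, and $\Pi$, the tuples are independent and have exactly the conditional laws used in step 2. The two executions are therefore within distance $1/(8n)$, jointly with $V$, which includes $F_t$. Thus $\omega_i\le\omega_{i+1}+1/(8n)$, and $\omega_1\le1/8+t/(8n)\le1/4$. ∎

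**Theorem 6.5.** *Suppose that an algorithm with $p$ passes and memory $s\ge n$ finds a minimal transversal of every full sample with probability at least $1/2$. Then*
$$48(p+1)^2\log s>n .$$
*The same holds for finding a maximal independent set of an $n$-vertex hypergraph from a stream of its hyperedges, with repetitions allowed.*

*Proof.* Otherwise, apply the construction with $t=p+1$, and list the players' words in their speaking order. Each player runs the algorithm on its own words and writes down the memory state. The $p$ passes become the $t-1$ rounds of a protocol for $\mathcal G_1$. By Lemma 6.3, it wins with probability at least $1/2-1/8>1/4$, contradicting Lemma 6.4.

For hypergraphs, take the supports as hyperedges. The maximal independent sets are the complements of the minimal transversals. ∎

By Lemma 6.1, the bound applies to minimal learners of expressions. For schemas, reserve one symbol $r$ as the root, and turn each word of a full sample over the other $n-1$ symbols into a tree of height one. For an expression $E$ over these symbols, let $S_E$ have the rule $r\to E$ and the rule $\varepsilon$ elsewhere.

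Let $S$ be a minimal schema for these trees, and let $E$ be the restriction of $R_S(r)$ to $\Sigma\setminus\{r\}$. Then $S_E$ is consistent and $L(S_E)\subseteq L(S)$. A consistent $E'$ strictly smaller than $E$ would give a consistent $S_{E'}$ strictly smaller than $S$. So $E$ is minimal, and we can state the main result:

**Theorem 6.6.** *Let $1\le k\le\infty$ and $s\ge n$. If a learner with $p$ passes and memory $s$ returns a minimal consistent schema of $\mathit{DMS}_k$ with probability at least $1/2$, then*
$$p+1>\sqrt{\frac{n-1}{48\log s}} .$$

By Markov's inequality, the bound also holds, up to a factor of two, for the expected number of passes of a learner that never fails. It therefore matches Theorem 5.3 for every fixed $k\ge1$.

## 7. Impact of many iterated disjunctions

For the full class, Theorem 5.3 gives only $O(n)$ passes. We show that its method cannot do much better. A *validating learner of width $s$* submits at most $s$ expressions in each pass and is told which of them are consistent. It has no other access to the sample.

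Our minimal learner of expressions can be run in this way, with polynomial width and $O(n)$ passes, if we omit the candidates used for completeness. Indeed, occurrence, repetition, conflict, and being a transversal can each be decided by validating one expression.

For the lower bound, let $s\ge n$ and consider a validating learner with $1\le p\le n$ passes. Fix its coins. On a full sample, an expression is consistent iff it accepts the word containing every symbol twice and its required blocks are transversals. A pass therefore amounts to at most $ns$ transversal tests.

**The hard sample.** We choose new parameters:
$$d=\lceil\log(p+1)\rceil,\quad Q=s^6,\quad h=\lceil(2d+1)\log Q\rceil,\quad b=\lceil3\log Q\rceil .$$
Take a complete binary tree of depth $d$, with leaves numbered from left to right. At depth $\ell\ge1$, right children have *rank* $2\ell-1$ and left children have rank $2\ell$. A node of rank $i$ carries a formula of $2^hQ^i$ random terms, each made of $h$ draws. Leaf $j$ also carries a set $B_j$ made of $b$ uniform draws. All choices are independent.

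A set *reaches* leaf $j$ if it meets $B_j$ and satisfies every formula on the path to $j$. For every $X$ that reaches no leaf, the sample contains the word with two copies of each symbol of $\Sigma\setminus X$. This sample is full, and its transversals are the sets that reach some leaf. Its minimal transversals have at most $dh+1$ symbols.

The expected number of terms of a rank-$i$ formula contained in $X$ is $\sigma_i(X)=Q^i(2|X|/n)^h$. Call $X$ *large for rank $i$* if $\sigma_i(X)\ge2n$. Then:

- a set large for one rank is large for all higher ranks;
- a set with at least $n/2$ symbols is large for every rank;
- a set with at most $n/4$ symbols has $\sigma_i(X)\le1/Q$ for every rank;
- a fixed set with more than $n/4$ symbols misses $B_j$ with probability at most $(3/4)^b\le1/Q$.

There are at most $4n$ nodes. So, except with probability $4n2^ne^{-2n}=o(1)$, every set satisfies all formulas for whose ranks it is large. Call this the *good event*.

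**One leaf per pass.** Consider a simulated run in which the tests of pass $j$ are answered as if only the leaves $1,\dots,j$ existed. These tests depend only on the paths to the leaves before $j$ and on $B_1,\dots,B_{j-1}$.

A test $X$ receives a wrong answer only if it reaches some leaf $j'>j$ but not leaf $j$. Let $u$ be the first node on the path to $j'$ that is off the path to $j$, and let $\ell$ be its depth. There are at most $d$ possibilities for $u$. Each is a right child lying on no path to a leaf up to $j$, so its formula is independent of $X$.

If $X$ is not large for rank $2\ell$, it satisfies the formula at $u$ with probability at most $2n/Q$. Otherwise, in the good event, $X$ satisfies the formulas on the path to $j$ from depth $\ell$ onwards. It also satisfies the earlier ones, which are shared with $j'$. So it must miss $B_j$, which has probability at most $1/Q$.

Summing over all tests, the simulated and real runs differ with probability at most $o(1)+pns(2nd+1)/Q=o(1)$.

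**The output.** Suppose that $pb(dh+1)\le n/4$. Let $W$ be the set of symbols outside the required blocks of the simulated output. This output is independent of $B_{p+1}$ and of the formulas at the leaves after $p$. Hence, with probability $1-o(1)$, the good event and both of the following hold:

- no required block of size at most $n/4$ reaches a leaf after $p$;
- if $|W|\ge n/2$, then $W$ meets $B_{p+1}$.

In this case the output cannot be minimal. If it were, Lemma 6.1 would make every required block a minimal transversal, of size at most $dh+1\le n/4$. Each block would then meet $B_1\cup\dots\cup B_p$. Being disjoint, the blocks would cover at most $pb(dh+1)\le n/4$ symbols. Thus $W$ would reach leaf $p+1$ and be a transversal, contradicting Lemma 6.1.

For large $n$, a learner that succeeds with probability $1/2$ must therefore have $pb(dh+1)>n/4$. Since $b=O(\log s)$, $d=O(\log n)$, and $h=O(\log n\log s)$, we conclude:

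**Theorem 7.1.** *A validating learner of width $s\ge n$ that returns a minimal consistent expression of $\mathit{DME}_\infty$ with probability at least $1/2$ needs $\Omega\big(n/(\log^2n\,\log^2s)\big)$ passes.*

## 8. Conclusions and future work

We have studied how many passes it takes to learn unordered schemas with bounded memory. Sound and complete learning takes two passes. Once a rule may contain a single iterated disjunction, minimal learning takes $\Theta(\sqrt{n/\log s})$ passes, in contrast with one pass for ordered single occurrence DTDs.

Three questions remain open. First, for the full class we do not know whether a general streaming learner can beat the nearly linear bound for validating learners. Second, our matching upper bound is randomized. Fixing its random choices gives a deterministic learner for which we can guarantee only $O(n)$ passes. Third, the samples of Section 6 have up to $n^22^n$ examples, in an adversarial order. A hard sample must exceed the memory, but its optimal size, and the effect of a random order, are still to be determined.

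## References

[1] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In *STOC*, 2019.

[2] S. Assadi, C. Konrad, K. K. Naidu, and J. Sundaresan. $O(\log\log n)$ passes is optimal for semi-streaming maximal independent set. In *STOC*, 2024.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

[4] G. J. Bex, F. Neven, T. Schwentick, and S. Vansummeren. Inference of concise regular expressions and DTDs. *ACM Trans. Database Syst.*, 35(2), 2010.

[5] I. Boneva, R. Ciucanu, and S. Staworko. Simple schemas for unordered XML. In *WebDB*, 2013.

[6] R. Ciucanu and S. Staworko. Learning schemas for unordered XML. arXiv:1307.6348, 2013.

[7] D. D. Freydenberger and T. Kötzing. Fast learning of restricted regular expressions and DTDs. In *ICDT*, 2013.

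[8] R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.*, 36(2), 1988.

[9] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 57(1), 1998.

[10] F. Peng and H. Chen. Discovering restricted regular expressions with interleaving. arXiv:1504.00150, 2015.

[11] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2), 1996.
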